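\documentclass[10pt,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sat}{sat}
\allowdisplaybreaks[1]

\begin{document}
\title{Noise-Limited Regulation of a Class of Unknown Diffusions by Dual-Mode Extremum Seeking at a Fixed Frequency}
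\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dual-mode extremum-seeking controller with an adaptive probing amplitude is
proposed for unknown, possibly unstable, input-affine plants under Brownian
process noise. The cost is measured exactly and has a nondegenerate feasible
minimum, and the proportional--integral target is assumed to admit a regional
Lyapunov certificate. Under these hypotheses, Guay, Wang, Cao, and Damjanovic
bounded the pre-exit mean-square error of a fixed-amplitude controller by a
transient plus a term of order $\sigma^2+\omega^{-1}$, where $\sigma$ is the
noise level and $\omega$ the probing frequency. The present controller removes
the persistent $\omega^{-1}$ term. At one sufficiently large frequency, and
without knowledge of $\sigma$ or of the optimal cost, the mean-square errors of
both the state and the applied input decay exponentially to $O(\sigma^2)$ until
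the loop leaves an operating region. This region carries a condition on the
amplitude, which can be dropped if the minimizer is unique in the certified set
or the noise has full rank. If the noise does not vanish at the optimum, no
controller improves the joint order $\sigma^2$, and the normalized fluctuations
approach those of the linearized target as $\sigma$ and a tuning parameter tend
to zero. The exponential rate of the exit time is identified with the
Freidlin--Wentzell barrier of the target, up to an arbitrarily small tolerance
and for all but countably many Lyapunov levels. The same rate is obtained for
the fixed-amplitude controller.
\end{abstract}

\section{Introduction}

Extremum seeking control optimizes a plant from measurements of its cost. The
classical analysis requires a plant that is stable under constant inputs
\cite{KW}. Dual-mode designs \cite{Guay16,GA18} avoid this requirement by
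combining a stabilizing proportional action with an integral action that finds
the holding input. Both actions can be generated by Lie-bracket averaging
\cite{Durr} of a bounded cosine feedback \cite{SK14}. A recent extension treats
deterministic plants with state--input costs and obtains practical stability
\cite{GD26}.

Randomness has mostly entered the subject through the dither or the sensor
\cite{LK12}. Lie-bracket schemes in which a Wiener process is part of the
algorithm are studied in \cite{Sch26,AKP26}. The closest work to ours is that
of Guay, Wang, Cao, and Damjanovic \cite{GWCD}, where the plant itself is a
diffusion. For the plant state augmented with the integral state, their main
theorem gives
\begin{equation}\label{eq:old}
\begin{split}
 &\E[|Z_t-z^\star|^2\ind_{\{t<\tau_R^\omega\}}]\\
 &\quad\le Ce^{-\lambda t}|z_0-z^\star|^2+C(\sigma^2+\omega^{-1}),
\end{split}
\end{equation}
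together with an exponential bound on the law of the exit time $\tau_R^\omega$.
The term $\omega^{-1}$ is the probing ripple and is unavoidable for that
controller. Reducing it to the noise level requires $\omega\gtrsim\sigma^{-2}$,
hence a permanent input of amplitude at least of order $\sigma^{-1}$. The exit
exponent in \cite{GWCD} is a sufficient value derived from a Lyapunov function.

Several methods remove the ripple in the absence of noise. When the optimal
cost is known, the amplitude can be made to vanish at that value
\cite{SKnon,SD17,GZE}. When it is unknown, Abdelgalil and Taha \cite{AT} track
an upper bound on the cost, Suttner \cite{Sut19} adapts the dither, and Yilmaz,
Diagne, and Krsti\'c \cite{YDK1,YDK2} shrink the amplitude on a schedule while
increasing the gain. Gradient estimates are used to set the amplitude in
\cite{LEM}. We know of no result in this line that covers Brownian process
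noise. The difficulty is that the probing signal is what stabilizes the plant.
It must become as small as the noise, whose level is unknown, and it must
return whenever the noise produces a large excursion.

This paper gives a controller with both properties under the hypotheses of
\cite{GWCD}. Its amplitude follows the recent deviation of the cost from a
rate-limited estimate of the optimal value. The square-root dependence on this
deviation comes from \cite{SD17,GZE,AT}. The pairing of an amplitude $\alpha$
with a phase gain $\alpha^{-2}$, and the exponential schedule, come from
\cite{YDK1,YDK2}. The shrinking range of the estimate resembles a zooming
quantizer \cite{BL}. The results are as follows.
\begin{enumerate}
\item[(i)] For a suitable fixed tuning, the term $\omega^{-1}$ in
\eqref{eq:old} is replaced by $e^{-\lambda t}\omega^{-1}$. The squared error of
the applied input also decays to $O(\sigma^2)$. Both bounds hold in every
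$L^p$, before exit from an operating region (Theorem~\ref{thm:main}). This
region includes a condition on the amplitude. Corollary~\ref{cor:plain} removes
the condition when the minimizer is unique in the certified set, when the noise
has full rank, or on any prescribed exponential horizon.
\item[(ii)] The exponential rate of the exit time is bounded on both sides, up
to a prescribed tolerance, by the one-sided limits of the Freidlin--Wentzell
barrier \cite{FW} of the target. The noise may be degenerate, and no relation
between $\sigma$ and $\omega$ is imposed. The same bounds are proved for the
controller of \cite{GWCD} (Proposition~\ref{prop:old}).
\item[(iii)] If the noise does not vanish at the optimum, the limiting constant
in front of $\sigma^2$ is that of the model-based proportional--integral (PI)
law (Theorem~\ref{thm:fluct}). No controller achieves a smaller order for the
state and input together (Proposition~\ref{prop:lower}).
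\end{enumerate}

Sections~\ref{sec:pre}--\ref{sec:ctrl} contain the notation, the problem, and
the controller. Section~\ref{sec:avg} averages the loop over one period, and
Section~\ref{sec:amp} studies the amplitude law. The main results are in
Section~\ref{sec:main}. Section~\ref{sec:trap} applies them to a hydrodynamic
trap, and Section~\ref{sec:con} concludes. The Appendix constructs the test
function used for the exit problem.

\section{Preliminaries}\label{sec:pre}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm,
$\|\cdot\|_p$ for the norm of $L^p(\Prob)$, and $\sat_a$ for the projection of
$\R$ onto $[-a,a]$. Stochastic integrals are It\^o integrals for a filtration
$(\mathcal F_t)$ satisfying the usual conditions. A quantity multiplied by
$\ind_{\{t<\tau\}}$ is zero for $t\ge\tau$.

We use the Burkholder--Davis--Gundy inequality and the following bound
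\cite{RY}. If a continuous scalar local martingale starts at zero and has
quadratic variation at most $v$, then
\begin{equation}\label{eq:bern}
 \Prob\{\sup\nolimits_t|M_t|\ge y\}\le2e^{-y^2/(2v)}.
\end{equation}

\begin{lemma}\label{lem:ball}
Let $0<\kappa\le1$. Suppose that, on an event $E_0\in\mathcal F_t$, the
conditional law of $\mathcal Z$ given $\mathcal F_t$ is Gaussian with standard
deviation at least $\varsigma$. If $E\subset E_0$ and
$\E[|\mathcal R|\ind_E]\le C\kappa$, then
\[
 \Prob(E\cap\{|\mathcal Z+\mathcal R|\le\kappa\})
 \le C\kappa^{1/4}+2\kappa^{3/4}/\varsigma .
\]
\end{lemma}
\begin{proof}
On the event in question, either $|\mathcal R|>\kappa^{3/4}$ or
$|\mathcal Z|\le2\kappa^{3/4}$. Use Markov's inequality in the first case and
the bound on the Gaussian density in the second.
\end{proof}

\section{Problem Formulation}\label{sec:prob}

The plant is
\begin{equation}\label{eq:plant}
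\begin{aligned}
 \dd X_t&=[f(X_t)+G(X_t)u_t]\dd t+\sigma\Sigma_0(X_t)\dd B_t,\\
 Y_t&=h(X_t),
\end{aligned}
\end{equation}
with $X_t$ in an open set $D\subset\R^n$, $u_t\in\R^m$, and
$0\le\sigma\le\bar\sigma$. Only $Y$ is measured. The three assumptions below
are implied by those of \cite[Thm.~1]{GWCD}.

\begin{assumption}\label{as:1}
The maps $f,G,\Sigma_0,h$ are smooth on $D$.
\end{assumption}
\begin{assumption}\label{as:2}
Some pair $(x^\star,u^\star)\in D\times\R^m$ satisfies
$f(x^\star)+G(x^\star)u^\star=0$, $\nabla h(x^\star)=0$, and
$Q:=\nabla^2h(x^\star)\succ0$.
\end{assumption}

Put $h^\star=h(x^\star)$, $z=\col(x,u_b)$, and $z^\star=\col(x^\star,u^\star)$.
Given positive definite gains $K_P,K_I$, let $C_P=K_P^{1/2}$ and
$C_I=K_IK_P^{-1/2}$. Define
\[
 b=\col(f+Gu_b,0),\qquad S=\col(\Sigma_0,0),
\]
let $g_i$ be the $i$th column of $\col(GC_P,C_I)$, and let $\ell_i$ be the
derivative of $h$ along $g_i$. The PI target of \cite{GWCD} is
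\[
 F=b-\sum_{i=1}^m\ell_ig_i=
 \begin{bmatrix}f+G(u_b-K_PG\tp\nabla h)\\-K_IG\tp\nabla h\end{bmatrix}.
\]

\begin{assumption}\label{as:3}
The gains admit a regional certificate for the compact initial set
$\mathcal K$. That is, there are an open neighborhood $\mathcal O$ of $z^\star$
with compact closure in $D\times\R^m$, a function $V$ of class $C^4$ near
$\overline{\mathcal O}$, and positive $c_1,c_2,c_3$, $r_0<R_0$, such that on
$\mathcal O$
\begin{gather*}
 c_1|z-z^\star|^2\le V\le c_2|z-z^\star|^2,\\
 \nabla V\cdot F\le-c_3|z-z^\star|^2 .
\end{gather*}
With $\cS_R=\{z\in\mathcal O:V\le R\}$, the set $\cS_{R_0}$ is compact and
$\mathcal K\subset\cS_{r_0}$.
\end{assumption}

Set $\lambda_0=c_3/c_2$ and $F_\star=DF(z^\star)$. Expansion of the certificate
at $z^\star$ shows that $P_\star=\frac12D^2V(z^\star)\succ0$ and
$F_\star\tp P_\star+P_\star F_\star\preceq-c_3I$. In particular, $F_\star$ is
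Hurwitz.

All results concern trajectories before they leave $\cS_{R_0}$, so we may alter
the data elsewhere. We cut off $b,g_i,S$ outside a neighborhood of $\cS_{R_0}$,
and $h$ outside a neighborhood of its projection on the $x$-space. These maps
are then smooth and compactly supported, and $F=b-\sum\ell_ig_i$ is formed from
them. Interpolating between $V$ and a large multiple of $|z-z^\star|^2$, we
extend $V$ so that it has a bounded Hessian, is comparable to $|z-z^\star|^2$,
and exceeds $R_0$ outside $\cS_{R_0}$. There is then a constant $C_h$ with
\begin{equation}\label{eq:Ch}
 |h-h^\star|+|\nabla h|^2\le C_hV\quad\text{on }\R^{n+m}.
\end{equation}

For $0<R\le R_0$, the Freidlin--Wentzell barrier $\cI(R)\in[0,\infty]$ of the
target is the infimum of $\frac12\int_0^t|\varphi|^2$ over all $t>0$ and all
controls $\varphi$ that steer
\begin{equation}\label{eq:skeleton}
 \dot{\bar z}=F(\bar z)+S(\bar z)\varphi
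\end{equation}
from $z^\star$ to $\{V=R\}$ in time $t$. We fix $R\in(r_0,R_0)$ and write
$\cI_-\le\cI_+$ for the left and right limits of $\cI$ at $R$. Since $\cI$ is
nondecreasing, these limits agree for all but countably many $R$. For a
function $\Theta$, put
\[
 \cH_\Theta=\nabla\Theta\cdot F+\tfrac12|S\tp\nabla\Theta|^2 .
\]
Because $|S\tp\nabla V|^2\le CV$, there is $\eta>0$ with
\begin{equation}\label{eq:etaV}
 \cH_{\eta V}\le-\tfrac12\eta\lambda_0V\quad\text{on }\cS_{R_0}.
\end{equation}
Along \eqref{eq:skeleton} this gives $\eta\dot V\le\frac12|\varphi|^2$ in
$\cS_{R_0}$. Hence $\cI_-\ge\eta R>0$.

\section{Dual-Mode Controller With Adaptive Amplitude}\label{sec:ctrl}

Fix distinct positive integers $\kappa_1,\dots,\kappa_m$, a rate
$0<\lambda<\lambda_0$, and $s_0\ge\max\{1,C_hR_0\}$. The remaining parameters
are $\nu\in(0,1/4]$ and $\omega\ge\nu^{-14}$. Write
\begin{gather*}
 \eps=\omega^{-1/2},\qquad T=2\pi\eps^2,\qquad t_k=kT,\\
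 q=e^{-\lambda T},\qquad s_k=s_0q^k,\qquad \mu=\nu^{-6}\eps\le\nu .
\end{gather*}
Once per period, the controller uses the sample $y_k=Y_{t_k}$ to update two
scalars. Starting from $w_0=y_0$ and $a_0=s_0$, it sets
\begin{equation}\label{eq:update}
\begin{aligned}
 w_k&=w_{k-1}+\sat_{s_{k-1}-s_k}(y_k-w_{k-1}),\\
 a_k&=\max\{qa_{k-1},\,|y_k-w_k|\}.
\end{aligned}
\end{equation}
With $\alpha_k=\nu^{-2}\sqrt{a_k}$, the feedback on $[t_k,t_{k+1})$ is
\begin{equation}\label{eq:ctrl}
\begin{aligned}
 \phi_t&=\sat_{\nu\eps}\big((Y_t-y_k)/\alpha_k^2\big),\\
 v_{i,t}&=\alpha_k\sqrt{2\kappa_i\omega}\cos(\kappa_i\omega t+\phi_t),\\
 u_t&=u_{b,t}+C_Pv_t,\qquad \dd u_{b,t}=C_Iv_t\,\dd t .
\end{aligned}
\end{equation}
Neither $\sigma$ nor $h^\star$ appears in these equations, and $Y$ is not
differentiated. The controller of \cite{GWCD} has $\alpha_k=1$ and
$\phi_t=Y_t$.

The state $Z=\col(X,u_b)$ satisfies
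\[
 \dd Z_t=\Big[b(Z_t)+\sum_ig_i(Z_t)v_{i,t}\Big]\dd t+\sigma S(Z_t)\dd B_t,
\]
with $Z_0=z_0\in\mathcal K$. Since $\alpha_k>0$, the coefficients are Lipschitz
on each period, and there is a unique global solution for the extended data.
The value $w_k$ lies between $w_{k-1}$ and $y_k$, so $w_k$ and $a_k$ are
bounded. We record that
\begin{equation}\label{eq:basic}
 s_k\le a_k\le C,\qquad |w_k-w_j|\le s_j\quad(j\le k).
\end{equation}

Choose a compact neighborhood $\cN$ of $x^\star$, contained in the projection
of $\cS_R$, on which $h>h^\star$ except at $x^\star$. Assumption~\ref{as:2}
guarantees that one exists and gives
\begin{equation}\label{eq:growth}
 |x-x^\star|^2+|\nabla h(x)|^2\le C(h(x)-h^\star),\quad x\in\cN.
\end{equation}
The exit time from the operating region is $\tau=\tau_R\wedge\vartheta$, where
\begin{align*}
 \tau_R&=\inf\{t:V(Z_t)\ge R\},\\
 \vartheta&=\inf\{t_k:X_{t_k}\notin\cN,\ a_k<\sqrt\nu\}.
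\end{align*}
The time $\vartheta$ records a loss of excitation away from the optimum. It is
needed because Assumption~\ref{as:3} allows $h$ to take the value $h^\star$ at
distant points.

Constants $C,c>0$ may change from line to line. They depend on the fixed data
and on any exponent fixed in a statement, but never on $\nu$, $\omega$,
$\sigma$, $t$, or $z_0$. The phrase \emph{for small $\nu$} means for all $\nu$
below a threshold of the same kind and all $\omega\ge\nu^{-14}$.

\section{Averaged Dynamics Over One Period}\label{sec:avg}

Write $z_k=Z_{t_k}$, $x_k=X_{t_k}$, $e_k=z_k-z^\star$, $V_k=V(z_k)$, and
$\E_k=\E[\,\cdot\mid\mathcal F_{t_k}]$. On the $k$th period, let
\[
 M_t=\sigma\int_{t_k}^tS(Z)\dd B,\qquad
 N_k=\eps^{-1}\max_{t_k\le t\le t_{k+1}}|M_t| .
\]
For $\sigma=0$ we have $N_k=0$. Otherwise \eqref{eq:bern} gives $c_0>0$ such
that
\begin{equation}\label{eq:N}
 \E_k\exp(c_0N_k^2/\sigma^2)\le2 .
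\end{equation}
Averaging can fail when the amplitude is too small for the gradient. We measure
this failure by
\[
 \beta_k=|\nabla h(x_k)|,\qquad
 \gamma_k=\beta_k\ind_{\{a_k<\nu\beta_k^2\}} .
\]
The next lemma holds for arbitrarily small amplitudes.

\begin{lemma}\label{lem:period}
For small $\nu$ and $t_k\le t\le t_{k+1}$,
\begin{equation}\label{eq:intra}
 |Z_t-z_k|\le C\eps(\eps|e_k|+\alpha_k+N_k).
\end{equation}
If $z_k\in\cS_{R_0}$, then
\begin{equation}\label{eq:step}
 z_{k+1}=z_k+TF(z_k)+\xi_k+T\varrho_k,
\end{equation}
where $\xi_k=\sigma\int_{t_k}^{t_{k+1}}\widehat S_t\dd B_t$ with an adapted
$\widehat S$, $\|\widehat S_t\|\le C$, and
\begin{gather}
 \|\widehat S_t-S(z_k)\|\le C\nu(1+N_k),\label{eq:Shat}\\
 |\varrho_k|\le C[\nu(|e_k|+N_k+N_k^2)+\mu\sqrt{a_k}+\gamma_k],\label{eq:rho}\\
 |z_{k+1}-z_k|\le C[T(|e_k|+\mu\sqrt{a_k})+\eps N_k].\label{eq:incr}
\end{gather}
\end{lemma}
\begin{proof}
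We drop the index on $e,a,\alpha,\beta,\gamma,N$. Let
$P_i(\theta)=\sqrt{2/\kappa_i}\sin\kappa_i\theta$, always evaluated at
$\theta=\omega t$. Over a period, $P_i'$ and $P_jP_i'$ have mean zero, and
$\kappa_iP_iP_j$ has mean $\delta_{ij}$. Put
\[
 \psi_t=\alpha\phi_t/\eps=\sat_{\nu\alpha}\big((Y_t-y_k)/(\eps\alpha)\big).
\]
Since $|\phi_t|\le\nu\eps$, expansion of the cosine gives
\[
 v_i=(\alpha/\eps)P_i'+\tilde v_i,\qquad
 \tilde v_i=-\kappa_iP_i\psi+O(\eps\alpha),
\]
so that $|\tilde v_i|\le C\alpha$.

Let $\Delta_t=Z_t-z_k$ and $\Lambda=\eps|e|+\alpha+N$. The field $b$ is
Lipschitz and vanishes at $z^\star$, and the $g_i$ are bounded. Gr\"onwall's
inequality gives $|\Delta_t|\le C\eps\Lambda$, which is \eqref{eq:intra}.
Inserting this bound in the integral equation yields
\begin{equation}\label{eq:Delta}
 \Delta_t=\eps\alpha\sum_jg_j(z_k)P_j+M_t+O(\eps^2\Lambda'),
\end{equation}
where $\Lambda'=|e|+(1+\alpha)\Lambda$. Set
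$\mathcal E=\nu(|e|+N)+\mu\sqrt a$. By \eqref{eq:basic},
$\eps(1+\alpha)^2\le C\nu^2\mu$. Therefore
\begin{equation}\label{eq:small}
 \eps(1+\alpha)\Lambda'\le C\eps(1+\alpha)^2(|e|+N+\alpha)\le C\mathcal E .
\end{equation}

We next compare $\psi$ with $\psi^0=\sum_j\ell_j(z_k)P_j$, which satisfies
$|\psi^0|\le C_1\beta$ for a constant $C_1>0$. We claim that
\begin{equation}\label{eq:psi}
 |\psi-\psi^0|\le C(\mathcal E+\gamma).
\end{equation}
If $C_1\beta>\nu\alpha$, then $a<C_1^2\nu^2\beta^2\le\nu\beta^2$ for small
$\nu$. Thus $\gamma=\beta$ and $|\psi-\psi^0|\le2C_1\gamma$. Suppose instead
that $C_1\beta\le\nu\alpha$, so $\psi^0$ lies in the range of the saturation.
If $\alpha\le\eps|e|+N$, then $|\psi-\psi^0|\le2\nu\alpha\le2\mathcal E$. In
the remaining case $\Lambda\le2\alpha$. Taylor's formula for $h$ and
\eqref{eq:Delta} then give
\begin{align*}
 \Big|\frac{Y_t-y_k}{\eps\alpha}-\psi^0\Big|
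 &\le C\frac\beta\alpha(N+\eps\Lambda')+C\frac{\eps\Lambda^2}{\alpha}\\
 &\le C(\nu N+\eps\Lambda')\le C\mathcal E .
\end{align*}
The saturation is nonexpansive and fixes $\psi^0$, so \eqref{eq:psi} follows.

Now let $z_k\in\cS_{R_0}$, so that $|e|\le C$, and integrate over the whole
period. The drift $b$ contributes $Tb(z_k)+O(T\mathcal E)$. By
\eqref{eq:small} and \eqref{eq:psi},
\[
 \int g_i(Z)\tilde v_i\,\dd t
 =-T\ell_i(z_k)g_i(z_k)+O(T(\mathcal E+\gamma)).
\]
In $(\alpha/\eps)\int g_i(Z)P_i'\dd t$, substitute
\[
 g_i(Z)=g_i(z_k)+Dg_i(z_k)\Delta+O(\eps^2\Lambda^2)
\]
and then \eqref{eq:Delta}. The constant term and the terms containing $P_j$
integrate to zero. The two remainders contribute at most
\[
 CT\eps\alpha(\Lambda'+\Lambda^2)\le CT(\mathcal E+\nu N^2).
\]
Since $P_i$ vanishes at both ends of the period, the term containing $M$ is
\[
 \frac\alpha\eps\int P_i'Dg_i(z_k)M_t\,\dd t
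 =-\eps\alpha\int P_iDg_i(z_k)\,\dd M_t .
\]
This proves \eqref{eq:step} and \eqref{eq:rho} with
\[
 \widehat S_t=\Big(I-\eps\alpha\sum_iP_iDg_i(z_k)\Big)S(Z_t).
\]
The bounds on $\widehat S$ follow from $\eps\alpha\le C\nu$ and
\eqref{eq:intra}.

The left side of the integration by parts shows that $|\xi_k|\le C\eps N$. If
$\eps N\le1$, then \eqref{eq:incr} follows from \eqref{eq:step},
\eqref{eq:rho}, and $|F(z_k)|+\gamma\le C|e|$. If $\eps N>1$, it follows from
\eqref{eq:intra}.
\end{proof}

For any $\Theta\in C^2$ with bounded Hessian and any $z_k\in\cS_{R_0}$,
Taylor's formula and \eqref{eq:incr} give
\begin{equation}\label{eq:taylor}
\begin{split}
 \Theta(z_{k+1})\le{}&\Theta(z_k)
 +\nabla\Theta(z_k)\cdot(TF(z_k)+\xi_k+T\varrho_k)\\
 &+C_\Theta T\big[T(|e_k|^2+\mu^2a_k)+N_k^2\big].
\end{split}
\end{equation}
Take $\Theta=V$ and $\lambda_1=(\lambda+\lambda_0)/2$. Using
$|\nabla V(z_k)|\le C|e_k|\le C$, \eqref{eq:rho}, and Young's inequality, we
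obtain for small $\nu$
\begin{equation}\label{eq:Vstep}
\begin{split}
 V_{k+1}\le{}&(1-\lambda_1T)V_k+\nabla V(z_k)\cdot\xi_k\\
 &+CT(N_k^2+\mu^2a_k+\gamma_k^2).
\end{split}
\end{equation}

\section{Amplitude Adaptation and Pathwise Stability}\label{sec:amp}

The estimate $w_k$ can follow the cost for as long as the state decays on
schedule. Put $r=(r_0+R)/2$ and define
\[
 k_*=\inf\{k:V_k>rq^k\},\qquad d_k=2s_{k_*-1}\ind_{\{k\ge k_*\}} .
\]
Note that $k_*\ge1$. We show that $d_k$ controls both the final error of the
estimate and the failure of averaging, and that $d_k$ is of order $\sigma^2$.
Let $U_k=q^{-k}V_k$ and $\bar U_k=\max_{j\le k}U_j$.

\subsection{The controller states}

\begin{lemma}\label{lem:states}
For every $k$,
\begin{equation}\label{eq:wa}
 |w_k-h^\star|\le s_k+d_k,\qquad a_k\le C_hq^k\bar U_k+s_k+d_k .
\end{equation}
If $k<k_*$, then $\gamma_k=0$. If $\nu$ is small and $t_k<\tau$, then
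$\gamma_k^2\le Cd_k$.
\end{lemma}
\begin{proof}
For $k<k_*$, \eqref{eq:Ch} gives $|y_k-h^\star|+\beta_k^2\le s_k\le a_k$. Thus
$\gamma_k=0$. We prove $|w_k-h^\star|\le s_k$ for these $k$ by induction,
starting from $w_0=y_0$. The point $w_k$ is the projection of $y_k$ onto the
interval with center $w_{k-1}$ and radius $s_{k-1}-s_k$. By the induction
hypothesis, this interval contains a point of $[h^\star-s_k,h^\star+s_k]$. The
projection lies between that point and $y_k$, which completes the induction.

For $k\ge k_*$, \eqref{eq:basic} gives $|w_k-h^\star|\le2s_{k_*-1}=d_k$. The
bound on $a_k$ now follows from \eqref{eq:Ch} and
\[
 a_k=\max\Big\{s_k,\ \max_{j\le k}q^{k-j}|y_j-w_j|\Big\}.
\]

Finally, suppose that $t_k<\tau$ and $\gamma_k\ne0$. Then
$a_k<\nu\beta_k^2<\sqrt\nu$ for small $\nu$, so $x_k\in\cN$. By
\eqref{eq:growth}, \eqref{eq:basic}, and \eqref{eq:wa},
\[
 \beta_k^2\le C(a_k+s_k+d_k)\le C(2\nu\beta_k^2+d_k).
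\]
For small $\nu$, the first term on the right is absorbed by the left side.
\end{proof}

\subsection{A pathwise inequality}

Set $\cM_j=\sum_{k<j}q^{-k-1}\nabla V(z_k)\cdot\xi_k$. This is a continuous
martingale sampled at the times $t_j$. Its quadratic variation is at most
\begin{equation}\label{eq:qv}
 C\sigma^2\sum_{k<j}Tq^{-k}U_k .
\end{equation}
We also use $\sum_{k<K}Tq^{-k}\le q^{-K}/\lambda$.

\begin{lemma}\label{lem:path}
Let $\nu$ be small. If $j\le k_*$ or $t_{j-1}<\tau$, then
\begin{equation}\label{eq:path}
\begin{split}
 \bar U_j\le{}&V_0+C\mu^2(\bar U_j+1)+2\max_{l\le j}|\cM_l|\\
 &+C\sum_{k<j}Tq^{-k}(N_k^2+d_k).
\end{split}
\end{equation}
For $\sigma=0$ we have $k_*=\infty$. For $\sigma>0$, every $K$, and every
$p\ge1$,
\begin{equation}\label{eq:latch}
 \Prob\{k_*\le K\}\le Ce^{-cq^K/\sigma^2},\qquad
 \|\sup\nolimits_kd_k\|_p\le C_p\sigma^2 .
\end{equation}
\end{lemma}
\begin{proof}
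In either case, $z_k\in\cS_{R_0}$ and $\gamma_k^2\le Cd_k$ for $k<j$. Multiply
\eqref{eq:Vstep} by $q^{-k-1}$ and use \eqref{eq:wa}. Since
$\lambda_1>\lambda$,
\[
\begin{split}
 U_{k+1}\le{}&(1-cT)U_k+cT\bar u+\cM_{k+1}-\cM_k\\
 &+CTq^{-k}(N_k^2+d_k),
\end{split}
\]
where $\bar u=V_0+C\mu^2(\bar U_j+1)$. Suppose that $l\le j$ and $U_l>\bar u$,
and let $i<l$ be the last index with $U_i\le\bar u$. The quantity
$(1-cT)U_k+cT\bar u$ is at most $\bar u$ for $k=i$, and at most $U_k$ for
$i<k<l$. Summing from $i$ to $l-1$ proves \eqref{eq:path}.

Suppose that $k_*\le K$, and take $j=k_*$. Then $\bar U_j>r$, $V_0\le r_0$, and
$d_k=0$ for $k<j$. For small $\nu$, \eqref{eq:path} forces
\[
 \max_{l\le K\wedge k_*}|\cM_l|\ge c
 \quad\text{or}\quad \sum_{k<K}Tq^{-k}N_k^2\ge c .
\]
Both are impossible if $\sigma=0$. If $\sigma>0$, \eqref{eq:qv} bounds the
quadratic variation up to $K\wedge k_*$ by $C\sigma^2q^{-K}$, and
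\eqref{eq:bern} handles the first event. The sum in the second event is at most
$q^{-K}/\lambda$ times a convex combination of the $N_k^2$. This combination
has the exponential moment \eqref{eq:N} by Jensen's inequality. The first bound
in \eqref{eq:latch} follows.

Given $0<y\le2s_0$, apply that bound with the largest $K$ such that
$2s_{K-1}\ge y$. It gives $\Prob\{\sup_kd_k\ge y\}\le Ce^{-cy/\sigma^2}$, and
integration proves the second bound.
\end{proof}

\section{Stochastic Regulation, Exit Times, and Fluctuations}\label{sec:main}

\subsection{Exponential estimates}

Let $\sigma>0$ and $\delta\in(0,1)$. Put $k_1=\min\{k:s_k\le\delta^2\}$ and
$\cG=\{k_*>k_1\}$. The time $t_{k_1}$ is bounded in terms of $\delta$, and
\eqref{eq:latch} gives
\begin{equation}\label{eq:G}
 \Prob(\cG^c)\le Ce^{-c\delta^2/\sigma^2}.
\end{equation}
We call $k$ \emph{admissible} if $\cG$ occurs, $k\ge k_1$, and $t_k<\tau$. This
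event belongs to $\mathcal F_{t_k}$. On $\cG$ we have $V_{k_1}\le C\delta^2$
and $d_k\le2\delta^2$. Lemma~\ref{lem:states} therefore gives
$|w_k-h^\star|\le3\delta^2$ for $k\ge k_1$, and $\gamma_k\le C\delta$ for
admissible $k$.

Let $\mathcal J_t$ be the event that $\eps N_k>\nu$ for some $t_k\le t$. Since
$\nu^2\omega\ge\omega^{6/7}$, \eqref{eq:N} shows that, for any fixed $A>0$ and
small $\nu$,
\begin{equation}\label{eq:J}
\begin{split}
 \Prob(\mathcal J_t)&\le2(1+t)\omega e^{-c_0\omega^{6/7}/\sigma^2}\\
 &\le(1+t)e^{-A/\sigma^2}.
\end{split}
\end{equation}
Outside $\mathcal J_t$, \eqref{eq:intra} shows that $Z$ moves by at most $C\nu$
during any period that starts in $\cS_R$ at a time $t_k\le t$.

\begin{lemma}\label{lem:exp}
Let $\Theta\in C^2$ have a bounded Hessian. For small $\nu$, depending on
$\Theta$, and admissible $k$,
\[
\begin{split}
 &\sigma^2\log\E_ke^{[\Theta(z_{k+1})-\Theta(z_k)]/\sigma^2}\\
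 &\qquad\le T[\cH_\Theta(z_k)+C_\Theta(\nu+\delta+\sigma^2)],
\end{split}
\]
where $C_\Theta$ does not depend on $\delta$.
\end{lemma}
\begin{proof}
Let $\pi_k=\nabla\Theta(z_k)$ and
$J=\int_{t_k}^{t_{k+1}}|\widehat S_t\tp\pi_k|^2\dd t$. By \eqref{eq:Shat},
\[
 (1+\nu)J\le T|S(z_k)\tp\pi_k|^2+C_\Theta T(\nu+N_k^2).
\]
Together with \eqref{eq:taylor} and \eqref{eq:rho}, this bounds
$\Theta(z_{k+1})-\Theta(z_k)$ by
\[
\begin{split}
 &T[\cH_\Theta(z_k)+C_\Theta(\nu+\delta)]\\
 &\quad+[\pi_k\cdot\xi_k-\tfrac12(1+\nu)J]+C_\Theta TN_k^2 .
\end{split}
\]
Divide by $\sigma^2$, exponentiate, and apply H\"older's inequality to the last
two factors with exponents $1+\nu$ and $1+1/\nu$. The first becomes a
stochastic exponential, whose conditional mean is at most one. For small $\nu$
we have $(1+1/\nu)C_\Theta T\le c_0$. By \eqref{eq:N} and Jensen's inequality,
the second then contributes at most $2^{C_\Theta T/c_0}$.
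\end{proof}

\begin{lemma}\label{lem:stall}
For every finite $A>0$, small $\nu$, and $\sigma>0$,
\[
 \Prob\{\vartheta\le t,\ \vartheta<\tau_R\}
 \le Ce^{-c/\sigma^2}+Cte^{-A/\sigma^2}.
\]
\end{lemma}
\begin{proof}
It suffices to treat small $\sigma$, since $C$ can be enlarged. Choose
$\delta_0>0$ such that $\cN$ contains the closed $\delta_0$-ball about
$x^\star$. By \eqref{eq:etaV}, there is $c_*>0$ with $\cH_{\eta V}\le-2c_*$ at
the points of $\cS_R$ with $x\notin\cN$. Fix $L$ with $c_*(L-1)\ge A+\eta R$.
Then choose $\delta$ small, and $\nu$ small in terms of $L$ and $\delta$.

Suppose that $\vartheta=t_k\le t$ and $t_k<\tau_R$, on
$\cG\setminus\mathcal J_t$. For every $j\ge0$ with $t_k-L-2\le t_j\le t_k$,
\[
 s_j\le a_j\le q^{j-k}a_k\le e^{\lambda(L+2)}\sqrt\nu\le\delta^2 .
\]
These indices therefore satisfy $j\ge k_1\ge1$, and in particular $t_k>L+2$.
They also satisfy $|y_j-h^\star|\le4\delta^2$. If such an $x_j$, $j<k$, lay in
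$\cN$, then \eqref{eq:growth} would give $|x_j-x^\star|\le C\delta$. For small
$\delta$ and $\nu$, this would put $x_{j+1}$ in $\cN$ as well. Since
$x_k\notin\cN$, none of these samples lies in $\cN$.

Hence there is an integer $l\in[0,t]$ such that all samples in $[l,l+L]$ are
admissible and lie outside $\cN$. By Lemma~\ref{lem:exp}, for small
$\delta,\nu,\sigma$, the sequence $\exp((\eta V_j+c_*t_j)/\sigma^2)$ is a
supermartingale as long as these two properties hold. Since $0\le V\le R$ on
$\cS_R$, the probability for a given $l$ is at most
\[
 \exp\big((\eta R-c_*(L-1))/\sigma^2\big)\le e^{-A/\sigma^2}.
\]
Sum over $l$ and add \eqref{eq:G} and \eqref{eq:J}.
\end{proof}

The sharp exit exponent requires a better test function than $\eta V$. The
following lemma is proved in the Appendix.

\begin{lemma}\label{lem:sub}
Let $0<A<\cI_-$. There are $\Theta\in C^2$ with bounded Hessian, levels
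$0<\rho<r<R'<R$, and constants $c>0$, $A_1>A$, such that
\begin{align*}
 \cH_\Theta&\le-c&&\text{on }\{\rho\le V\le R\},\\
 \Theta&\le0&&\text{on }\cS_\rho,\\
 \Theta&\ge A_1&&\text{on }\{R'\le V\le R\}.
\end{align*}
\end{lemma}

\subsection{Regulation and residence}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1}--\ref{as:3} hold. Fix $R$, $\bar\sigma$, $\lambda$,
$s_0$, and $\cN$ as above, and fix $0<A<\cI_-$. There is $\nu_0>0$ such that
the following holds for the loop \eqref{eq:plant}, \eqref{eq:update},
\eqref{eq:ctrl}, whenever $0<\nu\le\nu_0$, $\omega\ge\nu^{-14}$,
$z_0\in\mathcal K$, and $0\le\sigma\le\bar\sigma$. For all $t\ge0$ and $p\ge1$,
\begin{equation}\label{eq:state}
\begin{split}
 &\big\||Z_t-z^\star|^2\ind_{\{t<\tau\}}\big\|_p\\
 &\quad\le C_pe^{-\lambda t}\big(|z_0-z^\star|^2+\nu^{-12}\omega^{-1}\big)
 +C_p\sigma^2,
\end{split}
\end{equation}
\begin{equation}\label{eq:input}
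 \big\||u_t-u^\star|^2\ind_{\{t<\tau\}}\big\|_p
 \le C_p\nu^{-4}\omega\,(e^{-\lambda t}+\sigma^2).
\end{equation}
If $\sigma=0$, then $\tau=\infty$. If $\sigma>0$, then
\begin{equation}\label{eq:early}
 \Prob\{\tau\le t\}\le Ce^{-c/\sigma^2}+Cte^{-A/\sigma^2}.
\end{equation}
Conversely, if $\cI_+<A_+<\infty$, then $\nu_0$ can be decreased so that, for
$\sigma>0$,
\begin{equation}\label{eq:late}
 \Prob\{\tau\ne\tau_R\text{ or }\tau_R>e^{A_+/\sigma^2}\}
 \le Ce^{-c/\sigma^2}.
\end{equation}
The constants are independent of $\nu,\omega,\sigma,z_0$, and $t$.
\end{theorem}
\begin{proof}
We begin with the moment bounds. Fix $K$ and apply \eqref{eq:path} with
$j=K\wedge\min\{k:t_k\ge\tau\}$. All moments of $\bar U_j$ are finite by
\eqref{eq:intra} and \eqref{eq:N}. The Burkholder--Davis--Gundy inequality and
\eqref{eq:qv} give
\[
 \big\|\max\nolimits_{l\le j}|\cM_l|\big\|_p
 \le C_p\sigma q^{-K/2}\|\bar U_j\|_p^{1/2}.
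\]
By \eqref{eq:N} and \eqref{eq:latch}, the sum in \eqref{eq:path} has norm at
most $C_p\sigma^2q^{-K}$. Absorbing $C\mu^2\bar U_j$ and using Young's
inequality, we get
\[
 \|\bar U_j\|_p\le C_p(V_0+\mu^2+\sigma^2q^{-K}).
\]
On $\{t_K<\tau\}$ we have $j=K$. With \eqref{eq:wa}, this yields
\begin{equation}\label{eq:Va}
\begin{aligned}
 \|V_K\ind_{\{t_K<\tau\}}\|_p&\le C_p[q^K(V_0+\mu^2)+\sigma^2],\\
 \|a_K\ind_{\{t_K<\tau\}}\|_p&\le C_p(q^K+\sigma^2).
\end{aligned}
\end{equation}
For $t_K\le t<t_{K+1}$, \eqref{eq:intra} and \eqref{eq:ctrl} give
\begin{align*}
 |Z_t-z^\star|^2&\le C(V_K+\mu^2a_K+N_K^2),\\
 |u_t-u^\star|^2&\le C(|Z_t-z^\star|^2+\nu^{-4}\omega a_K).
\end{align*}
This proves \eqref{eq:state} and \eqref{eq:input}.

If $\sigma=0$, then $V_k\le rq^k$ for all $k$, and \eqref{eq:intra} gives
$\tau_R=\infty$. Moreover, $a_k<\sqrt\nu$ implies $V_k\le C\sqrt\nu$, so that
$x_k\in\cN$. Hence $\vartheta=\infty$.

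For \eqref{eq:early} and \eqref{eq:late} it suffices to treat small $\sigma$.
Take $\Theta$ from Lemma~\ref{lem:sub}, and put
$\Psi_k=e^{\Theta(z_k)/\sigma^2}$. For small $\delta$ we have
$z_{k_1}\in\cS_\rho$ on $\cG$, so $\Psi_{k_1}\le1$. Let $k$ be admissible and
let $\delta,\nu,\sigma$ be small. If $V_k\ge\rho$, Lemma~\ref{lem:exp} gives
$\E_k\Psi_{k+1}\le\Psi_k$. If $V_k<\rho$, then $\Psi_k\le1$, and the same lemma
gives
\[
 \E_k\Psi_{k+1}-\Psi_k\le e^{CT/\sigma^2}-1\le CT\sigma^{-2}e^{CT/\sigma^2}.
\]
Let $k_2$ be the first $k\ge k_1$ that is not admissible or has $V_k\ge R'$.
For $K=\max\{k_1,\lfloor t/T\rfloor\}$, summation gives
\[
 \E[\Psi_{k_2\wedge K}\ind_\cG]\le1+Ct\sigma^{-2}e^{CT/\sigma^2}.
\]
Suppose that $\tau=\tau_R\le t$ on $\cG\setminus\mathcal J_t$, and let
$t_k<\tau_R\le t_{k+1}$. For small $\nu$ we have $R'\le V_k<R$. Since $V_l\le r$
for $l\le k_1$, it follows that $k>k_1$. Thus $k_2\le k\le K$ and
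$\Psi_{k_2}\ge e^{A_1/\sigma^2}$. Once $CT<(A_1-A)/2$, Markov's inequality
bounds the probability of this event by $C(1+t)e^{-A/\sigma^2}$. Adding
\eqref{eq:G}, \eqref{eq:J}, and Lemma~\ref{lem:stall} proves \eqref{eq:early}.

The converse uses the change of measure of \cite{FW}. Choose
$\cI_+<A_2<A_+$. Some control of action less than $A_2$ steers
\eqref{eq:skeleton} from $z^\star$ into $\{V>R\}$, and by density it may be
taken bounded. Precede it by a long interval of zero control. Uniform
attraction to $z^\star$ and continuous dependence give a bounded $\varphi$,
supported on an interval $[0,L]$ and of action less than $A_2$, such that
$V(\bar z(L))\ge R+c$ for every $\bar z(0)\in\cS_{R_0}$.

Condition on $\mathcal F_{t_i}$ for an admissible $i$, shift time so that $t_i$
is the origin for $\varphi$ and $\bar z$, and set $\bar z(0)=z_i$. Let
$K=\lceil L/T\rceil$. By Girsanov's theorem, there is an equivalent measure
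$\Q$ under which $\widetilde B=B-\sigma^{-1}\int\varphi\,\dd t$ is a Brownian
motion. Lemma~\ref{lem:period} holds pathwise. For admissible $k\ge i$, it
gives
\[
\begin{split}
 z_{k+1}={}&z_k+\int_{t_k}^{t_{k+1}}[F(z_k)+S(z_k)\varphi]\,\dd t\\
 &+\sigma\int_{t_k}^{t_{k+1}}\widehat S\,\dd\widetilde B
 +O(T(\nu+\delta+N_k^2)),
\end{split}
\]
and $\E_\Q N_k^2\le C(\eps^2+\sigma^2)$. The samples of $\bar z$ satisfy this
recursion with the last line replaced by $O(T^2)$. Doob's inequality and the
discrete Gr\"onwall inequality yield
\[
 \E_\Q[|z_{i+K}-\bar z(KT)|\ind_{\{t_{i+K}<\tau\}}]\le C(\nu+\delta+\sigma).
\]
On $\{t_{i+K}<\tau\}$, the distance on the left is bounded below by a positive
constant. Hence $\Q\{\tau\le t_{i+K}\}\ge1/2$ for small $\delta,\nu,\sigma$.

Write $\Phi^2=\int|\varphi|^2<2A_2$. By Chebyshev's inequality,
$\Q\{\int\varphi\cdot\dd\widetilde B>2\Phi\}\le1/4$. Also
\[
 \frac{\dd\Prob}{\dd\Q}=\exp\Big(-\frac1\sigma\int\varphi\cdot\dd\widetilde B
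 -\frac{\Phi^2}{2\sigma^2}\Big).
\]
For small $\sigma$, it follows that
\[
 \Prob\{\tau\le t_{i+K}\mid\mathcal F_{t_i}\}
 \ge\tfrac14e^{-\Phi^2/(2\sigma^2)-2\Phi/\sigma}\ge e^{-A_2/\sigma^2}.
\]
Iterating over consecutive blocks of $K$ periods gives
\[
 \Prob(\cG\cap\{\tau>e^{A_+/\sigma^2}\})
 \le\exp\big(-ce^{(A_+-A_2)/\sigma^2}\big).
\]
Add \eqref{eq:G} and the bound of Lemma~\ref{lem:stall}, with exponent $A_++1$
and $t=e^{A_+/\sigma^2}$. This proves \eqref{eq:late}.
\end{proof}

For fixed $\nu$, the case $p=1$ of \eqref{eq:state} improves the right side of
\eqref{eq:old}. The rate $\lambda=c_3/(2c_2)$ used in \cite{GWCD} is among
those allowed here. If $\cI_-=\cI_+<\infty$, then \eqref{eq:early} and
\eqref{eq:late} show that $\sigma^2\log\tau_R\to\cI(R)$ in probability as
$(\nu,\sigma)\to0$, uniformly in $\omega\ge\nu^{-14}$.

\begin{corollary}\label{cor:plain}
For small $\nu$, the bounds \eqref{eq:state} and \eqref{eq:input} hold with
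$\tau_R$ in place of $\tau$ in each of these cases.
\begin{enumerate}
\item[(a)] The point $x^\star$ is the unique minimizer of $h$ on the projection
of $\cS_R$.
\item[(b)] The limit $\cI_+$ is finite. This holds in particular if $\Sigma_0$
has rank $n$ on the projection of $\cS_{R_0}$.
\item[(c)] The time satisfies $t\le e^{A'/\sigma^2}$, where $A'>0$ is any
number fixed before $\nu$.
\end{enumerate}
\end{corollary}
\begin{proof}
In case (a), take $\cN$ to be the projection of $\cS_R$. Then $\tau=\tau_R$. In
the other cases, $\Prob\{\tau\le t<\tau_R\}\le Ce^{-c/\sigma^2}$, by
\eqref{eq:late} or by Lemma~\ref{lem:stall} with exponent $A'+1$. On this
event, $|Z_t-z^\star|^2\le C$ and $|u_t-u^\star|^2\le C\nu^{-4}\omega$. Its
contribution is absorbed because $e^{-c/(p\sigma^2)}\le C_p\sigma^2$.

If $\Sigma_0$ has rank $n$, a bounded control moves the $x$-component of
\eqref{eq:skeleton} along a straight line at unit speed until the path leaves
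the bounded set $\cS_{R_0}$. Thus $\cI_+<\infty$.
\end{proof}

\begin{remark}\label{rem:cost}
The improvement has two costs. During the transient, the input can exceed that
of \cite{GWCD} by a factor of order $\nu^{-2}$. In addition, $w_k$ eventually
freezes, so a later change of $h^\star$ would call for a restart. We also do
not claim the bounds with $\tau_R$ for all time when both (a) and (b) fail.
\end{remark}

\subsection{Fluctuations about the optimum}

Let $S_\star=S(z^\star)$ and $\Sigma_\star=\Sigma_0(x^\star)$. The linearized
target diffusion, normalized by $\sigma$, is
\[
 \dd\Xi_t=F_\star\Xi_t\dd t+S_\star\dd B_t,\qquad\Xi_0=0 .
\]
Its stationary covariance $\Pi$ solves
$F_\star\Pi+\Pi F_\star\tp+S_\star S_\star\tp=0$. The next result rests on the
fact that the noise itself prevents the amplitude from becoming too small.

\begin{theorem}\label{thm:fluct}
In the setting of Theorem~\ref{thm:main}, suppose that $\Sigma_\star\ne0$.
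There is $C_0$ such that, for small $\nu$, $0<\sigma\le\min\{\bar\sigma,1/4\}$,
and $t\ge C_0\log(1/\sigma)$,
\begin{equation}\label{eq:fluct}
 \E[|Z_t-z^\star-\sigma\Xi_t|^2\ind_{\{t<\tau\}}]
 \le C\sigma^2(\nu+\sigma)^{1/128}.
\end{equation}
Consequently, for each $0<A<\cI_-$,
\[
 \sigma^{-2}\E[(Z_t-z^\star)(Z_t-z^\star)\tp\ind_{\{t<\tau\}}]\to\Pi
\]
as $(\nu,\sigma)\to0$, uniformly in $\omega\ge\nu^{-14}$, $z_0\in\mathcal K$,
and $C_0\log(1/\sigma)\le t\le e^{A/\sigma^2}$.
\end{theorem}
\begin{proof}
Put $\iota=\sqrt\nu+\sigma$, $t_\sigma=3\lambda^{-1}\log(1/\sigma)$, and
$\ind_k=\ind_{\{t_k<\tau\}}$. For $t_k\ge t_\sigma$ we have $s_k\le C\sigma^3$,
and \eqref{eq:Va} gives
\[
 \|(|e_k|+\sqrt{a_k})\ind_k\|_p\le C_p\sigma .
\]
It follows that $\|(F(z_k)+\varrho_k)\ind_k\|_2\le C\sigma$. The variables
\[
 \xi_k'=[\xi_k-\sigma S_\star(B_{t_{k+1}}-B_{t_k})]\ind_k
\]
are martingale differences, and $\|\xi_k'\|_2\le C\sigma\iota\sqrt T$ by
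\eqref{eq:Shat}. Let $\hat x_k=(x_k-x^\star)/\sigma$. Summing \eqref{eq:step}
gives
\begin{equation}\label{eq:short}
\begin{split}
 &\|[\hat x_k-\hat x_j-\Sigma_\star(B_{t_k}-B_{t_j})]\ind_k\|_2\\
 &\qquad\le C(t_k-t_j+\iota)
\end{split}
\end{equation}
whenever $t_\sigma\le t_j\le t_k\le t_j+2$.

Let $t_k\ge t_\sigma+4$. Since $T\le\iota<1$, there are $i<j<k$ with
\[
 t_k-t_j\in[\iota,2\iota],\qquad t_j-t_i\in[\iota^{1/8},2\iota^{1/8}].
\]
By \eqref{eq:short},
\[
 \Sigma_\star\tp Q\hat x_j=\Sigma_\star\tp Q\hat x_i
 +\Sigma_\star\tp Q\Sigma_\star(B_{t_j}-B_{t_i})+\mathcal R_1,
\]
where $\E[|\mathcal R_1|\ind_j]\le C\iota^{1/8}$. The matrix
$\Sigma_\star\tp Q\Sigma_\star$ has a nonzero row. Apply Lemma~\ref{lem:ball}
to that component, with $\kappa=\iota^{1/8}$ and $\varsigma=c\kappa^{1/2}$. We
obtain
\begin{equation}\label{eq:ball1}
 \Prob\{t_j<\tau,\ |\Sigma_\star\tp Q\hat x_j|\le\iota^{1/8}\}
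 \le C\iota^{1/32}.
\end{equation}
Next, Taylor's formula for $h$, \eqref{eq:short}, and
$|w_k-w_j|\le C\sigma^3$ give
\[
\begin{split}
 \frac{y_k-w_k}{\sigma^2}={}&\frac{h^\star-w_j}{\sigma^2}
 +\tfrac12\hat x_j\tp Q\hat x_j\\
 &+\hat x_j\tp Q\Sigma_\star(B_{t_k}-B_{t_j})+\mathcal R_2,
\end{split}
\]
where $\E[|\mathcal R_2|\ind_k]\le C\iota$. When
$|\Sigma_\star\tp Q\hat x_j|>\iota^{1/8}$, the Brownian term has conditional
standard deviation at least $\iota^{5/8}$. Lemma~\ref{lem:ball} with
$\kappa=\iota$, together with \eqref{eq:ball1}, yields
\[
 \Prob\{t_k<\tau,\ |y_k-w_k|\le\iota\sigma^2\}\le C\iota^{1/32}.
\]
If $\gamma_k\ne0$, then $|y_k-w_k|<\nu\beta_k^2$. Hence either
$|y_k-w_k|\le\iota\sigma^2$ or $\beta_k^2>\sigma^2/\sqrt\nu$. Before $\tau$,
the latter event has probability at most $C\sqrt\nu$. H\"older's inequality now
gives
\begin{equation}\label{eq:gamma}
 \|\gamma_k\ind_k\|_2\le C\sigma\iota^{1/128}.
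\end{equation}

Set $\tilde e_k=e_k-\sigma\Xi_{t_k}$. For $t_k<\tau$,
\[
 \tilde e_{k+1}=(I+TF_\star)\tilde e_k+\xi_k'+T\varrho_k',
\]
where
\[
 \varrho_k'=F(z_k)-F_\star e_k+\varrho_k
 -\frac\sigma T\int_{t_k}^{t_{k+1}}F_\star(\Xi_t-\Xi_{t_k})\dd t .
\]
By \eqref{eq:rho} and \eqref{eq:gamma},
$\|\varrho_k'\ind_k\|_2\le C\sigma\iota^{1/128}$ for $t_k\ge t_\sigma+4$. For
small $T$ we also have $\|(I+TF_\star)^l\|\le Ce^{-cTl}$. Apply variation of
constants from the first sample after $t_\sigma+4$, using orthogonality of the
$\xi_k'$. This gives
\[
 \|\tilde e_k\ind_k\|_2\le C\sigma\big(e^{-c(t_k-t_\sigma)}+\iota^{1/128}\big).
\]
Between samples, \eqref{eq:intra} and the increments of $\sigma\Xi$ add at most
$C\nu\sigma$ in $L^2$. Taking $C_0$ large and using
$\iota\le2\sqrt{\nu+\sigma}$ proves \eqref{eq:fluct}.

The covariance of $\Xi_t$ tends to $\Pi$, and its fourth moments are bounded.
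By \eqref{eq:early} with an exponent between $A$ and $\cI_-$, we have
$\Prob\{\tau\le e^{A/\sigma^2}\}\to0$. The last assertion follows.
\end{proof}

\subsection{Lower bounds and the fixed-amplitude loop}

The order $\sigma^2$ cannot be improved, even with a known model and full state
measurement.

\begin{proposition}\label{prop:lower}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, with $\Sigma_\star\ne0$ and
$\sigma\le\bar\sigma$. Apply any progressively measurable input to
\eqref{eq:plant}. Let $\tau'$ be a stopping time up to which the solution
exists and stays in a fixed compact subset of $D$. Then, for every $t\ge0$,
\[
\begin{split}
 &\sup_{t\le t'\le t+1}
 \E[(|X_{t'}-x^\star|^2+|u_{t'}-u^\star|^2)\ind_{\{t'<\tau'\}}]\\
 &\qquad\ge c\sigma^2-C\,\Prob\{\tau'\le t+1\},
\end{split}
\]
with constants that do not depend on the input.
\end{proposition}
\begin{proof}
Call the supremum $J$, and assume that it is finite. Before $\tau'$, the It\^o
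drift of $|X-x^\star|^2$ is at least
\[
 \tfrac12\sigma^2\|\Sigma_\star\|^2-C(|X-x^\star|^2+|u-u^\star|^2).
\]
Integrating from $t\wedge\tau'$ to $(t+1)\wedge\tau'$ gives
\[
\begin{split}
 &J+C\,\Prob\{\tau'\le t+1\}\\
 &\qquad\ge\tfrac12\sigma^2\|\Sigma_\star\|^2\,\Prob\{\tau'>t+1\}-CJ .
\end{split}
\]
Rearrangement proves the claim.
\end{proof}

\begin{remark}\label{rem:floor}
The controller of \cite{GWCD} does not attain this order at a fixed frequency.
For $\sigma=0$, its trajectories converge to the periodic response of
\cite[Lemma~3]{GWCD}. By that lemma, the response equals a constant plus
$\eps\sum_ig_i(z^\star)\sqrt{2/\kappa_i}\sin(\kappa_i\theta+h^\star)+O(\eps^2)$.
Its mean-square distance from $z^\star$ over a period is therefore at least
$c/\omega$ for large $\omega$.
\end{remark}

Finally, we show that the fixed-amplitude loop has the same exit exponent. This
sharpens the exit estimate of \cite{GWCD} for its own controller. It also shows
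that reducing the amplitude does not reduce the exponent.

\begin{proposition}\label{prop:old}
Let $\tau_R^\omega$ be the exit time in \cite[Thm.~1]{GWCD}, under the
hypotheses of that theorem, and let $0<\sigma\le\bar\sigma$. If $0<A<\cI_-$ and
$\omega$ is sufficiently large, then
\[
 \Prob\{\tau_R^\omega\le t\}\le Ce^{-c/\sigma^2}+Cte^{-A/\sigma^2}.
\]
If $\cI_+<A_+<\infty$ and $\omega$ is sufficiently large, then
$\Prob\{\tau_R^\omega>e^{A_+/\sigma^2}\}\le Ce^{-c/\sigma^2}$.
\end{proposition}
\begin{proof}
We use two facts from \cite{GWCD}. First, by Lemmas~2 and~3 there, up to
$\tau_R^\omega$ the state is within $C\eps$ of an It\^o process $\zeta$ with
drift $F(\zeta)+O(\eps)$ and diffusion $\sigma(S(\zeta)+O(\eps))$. This process
satisfies $V(\zeta)\le R+C\eps$ before $\tau_R^\omega$ and
$V(\zeta)\ge R-C\eps$ at $\tau_R^\omega$. Second, by Corollary~1 there, each
$\rho>0$ has a time $T_a$ with the following property for large $\omega$ and
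small $\sigma$. Outside an event of probability $2e^{-c/\sigma^2}$, we have
$\tau_R^\omega>T_a$ and $\zeta_{T_a}\in\cS_\rho$.

It again suffices to treat small $\sigma$. Take $\Theta$ and $\rho$ from
Lemma~\ref{lem:sub}. While $V(\zeta)\le R'$, the drift of
$\Psi=e^{\Theta(\zeta)/\sigma^2}$ is
\[
 \sigma^{-2}\Psi\,[\cH_\Theta(\zeta)+O(\eps+\sigma^2)]\le C\sigma^{-2}.
\]
Indeed, the bracket is negative outside $\cS_\rho$, and $\Psi\le1$ inside. For
large $\omega$, an exit after $T_a$ requires $V(\zeta)$ to reach $R'$ first.
Optional stopping bounds the probability that this happens by time $t$ by
$(1+Ct\sigma^{-2})e^{-A_1/\sigma^2}$. This proves the first claim.

For the second, take $\varphi$, $L$, and $\Q$ from the proof of
Theorem~\ref{thm:main}, starting at any time $t<\tau_R^\omega$ with
$\bar z(0)=\zeta_t$. Under $\Q$, the drift of $\zeta$ is
$F(\zeta)+S(\zeta)\varphi+O(\eps)$. The inequalities of Doob and Gr\"onwall
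give
\[
 \E_\Q[|\zeta_{t+L}-\bar z(L)|\ind_{\{t+L<\tau_R^\omega\}}]
 \le C(\eps+\sigma).
\]
Thus an exit occurs within time $L$ with conditional $\Q$-probability at least
$1/2$. The same density bound gives conditional $\Prob$-probability at least
$e^{-A_2/\sigma^2}$. Iteration over intervals of length $L$ completes the
proof.
\end{proof}

\section{Application to a Hydrodynamic Saddle Trap}\label{sec:trap}

The normalized trap model of \cite[Sec.~VIII]{GWCD} is
\begin{align*}
 \dd x_1&=(\mathsf ax_1+\mathsf d+\mathsf bu)\dd t+\sigma\dd B_1,\\
 \dd x_2&=-\mathsf ax_2\,\dd t+\sigma\dd B_2,
\end{align*}
with cost $h=h_0-I_0e^{-(x_1^2+x_2^2)/2}$. For $K_P=4$ and $K_I=1$, a
certificate with $r_0=0.09$ and $R_0=0.14$ is verified there on the family
$\mathsf a\in[0.8,1.2]$, $|\mathsf b|,I_0\in[0.9,1.1]$, $|\mathsf d|\le0.25$.

The cost has a unique minimizer, so Theorems~\ref{thm:main}
and~\ref{thm:fluct} apply with $\tau=\tau_R$. The noise has full rank, so the
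barrier is finite. With $\mathsf k=4\mathsf b^2I_0-\mathsf a>0$, the Lyapunov
equation gives
\[
 \Pi=\diag\Big(\frac1{2\mathsf k},\ \frac1{2\mathsf a},\
 \frac{I_0}{2\mathsf k}\Big).
\]
For $\mathsf a=\mathsf b=I_0=1$, the simulated mean-square errors in
\cite{GWCD} agree with $4.25/\omega+5\sigma^2/6$. Theorem~\ref{thm:fluct}
replaces this by $(5/6+o(1))\sigma^2$ as $(\nu,\sigma)\to0$, on the time
interval stated there. The coordinate $x_2$ does not respond to the input, so
its stationary variance $\sigma^2/2$ is present under every controller.

At a fixed tuning, \eqref{eq:input} also shows that, after the transient and
before exit, the root-mean-square motion of the stagnation point about its
holding position is $O(\sigma)$. These conclusions are analytical. The
sufficient condition $\omega\ge\nu^{-14}$ was not optimized, and no claim is
made for the frequencies simulated in \cite{GWCD}.

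\section{Conclusion}\label{sec:con}

Under a regional certificate for the PI target, an amplitude driven by the
measured cost removes the persistent probing error of dual-mode extremum
seeking for controlled diffusions. Before exit from the operating region, the
mean-square state and input errors fall to the order of the noise variance at a
fixed frequency. In the limit of small noise and a small tuning parameter, the
exit exponent is that of the model-based target at all but countably many
levels. When the noise does not vanish at the optimum, the covariance is that
of the target as well. Measurement noise, a drifting optimal value, and a
practical frequency threshold remain open.

\appendices
\section{Proof of Lemma~\ref{lem:sub}}

We mollify a quasipotential to obtain a smooth subsolution, an idea used for
exit problems by Ishii and Souganidis \cite{IS}. Since $S$ is degenerate, we
first add a small auxiliary control.

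Choose $A<A'<\cI_-$ and $R''<R$ with $\cI(R'')>A'$. For $0<\chi\le1$, let
$W(z)$ be the infimum of $\frac12\int(|\varphi|^2+|\varphi'|^2)$ over the
finite-time paths of
\[
 \dot z=F(z)+S(z)\varphi+\chi\varphi'
\]
from $z^\star$ to $z$. Then $W(z^\star)=0$. Following a segment at unit speed
with $\varphi=0$ shows that $W$ is globally Lipschitz. At a point of
differentiability, extension of a path with a constant $\varphi$ and
$\varphi'=0$ gives $\nabla W\cdot(F+S\varphi)\le\frac12|\varphi|^2$. The choice
$\varphi=S\tp\nabla W$ shows that $\cH_W\le0$ almost everywhere.

We claim that $W\ge A'$ on $\{V=R\}$ for small $\chi$. Suppose that a path $z$
of action less than $A'$ reaches this set, and stop it at the first such time.
Let $\bar z$ solve \eqref{eq:skeleton} from $z^\star$ with the same $\varphi$.
Since $\cI(R'')>A'$, the path $\bar z$ stays in $\cS_{R''}$. Along either path,
\[
 \dot V\le-cV+C(|\varphi|^2+|\varphi'|^2).
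\]
Hence $\Upsilon=|z-z^\star|^2+|\bar z-z^\star|^2+|\varphi|^2$ has integral at
most $C$, whatever the duration and the value of $\chi$. The difference
$\Delta=z-\bar z$ satisfies
\[
 \dot\Delta=F_\star\Delta+O(\sqrt\Upsilon\,|\Delta|)+\chi\varphi' .
\]
The Lyapunov inequality for $P_\star$ and Young's inequality give
\[
 \frac{\dd}{\dd t}\Delta\tp P_\star\Delta
 \le C\Upsilon\,\Delta\tp P_\star\Delta+C\chi^2|\varphi'|^2 .
\]
Thus $|\Delta|\le C\chi$ throughout. For small $\chi$, this contradicts
$V(z)=R$ and $V(\bar z)\le R''$ at the final time. The claim follows, and we
fix such a $\chi$.

Choose $\theta\in(0,1)$ with $(1-\theta)A'>A$, and set
$\Theta^0=(1-\theta)W+\theta\eta V$. This continuous function vanishes at
$z^\star$ and exceeds $A$ on $\{V=R\}$. There are therefore levels
$0<\rho<r<R'<R$ with
\begin{equation}\label{eq:gap}
 \min_{R'\le V\le R}\Theta^0-\max_{\cS_\rho}\Theta^0>A .
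\end{equation}
Let $W_\varsigma$ be a mollification of $W$ at scale $\varsigma$. Its Hessian
is bounded, and $W_\varsigma\to W$ uniformly. The expression $\cH$ is convex in
the gradient and has Lipschitz coefficients, so Jensen's inequality gives
$\cH_{W_\varsigma}\le C\varsigma$. For
$\Theta=(1-\theta)W_\varsigma+\theta\eta V$, convexity and \eqref{eq:etaV}
yield
\[
 \cH_\Theta\le C\varsigma-\tfrac12\theta\eta\lambda_0V
 \quad\text{on }\cS_R .
\]
For small $\varsigma$, the right side is at most a negative constant on
$\{V\ge\rho\}$, and \eqref{eq:gap} holds for $\Theta$. Subtracting
$\max_{\cS_\rho}\Theta$ completes the proof.\hfill$\square$

\end{document}
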